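# MINIMIZING JUNCTIONS AND A LOWER BOUND FOR NONZERO JUMPS IN THREE-DIMENSIONAL ℓ₂-ℓₚ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower bounds for nonzero differences in discrete ℓ₂-ℓₚ image restoration ($0<p<1$) tend to zero as the mesh is refined. Whether a bound survives in the continuum depends on how constant regions can meet. We determine all energy-minimizing cones of a partition of $R^3$ into finitely many phases, provided that the surface tensions are the edge lengths of a nondegenerate Euclidean simplex. The only nontrivial ones are a plane, a triple junction, and a tetrahedral junction. The hypothesis holds for the tensions $|v_i-v_j|^p$ with any distinct scalar or vector values $v_i$. It also holds for equal tensions, so the theorem extends Taylor's list of soap bubble singularities. The proof rests on a new comparison inequality for convex polytopes. We apply it to the scalar, box-constrained ℓ₂-ℓₚ restoration model on the three-dimensional torus. At most four gray levels meet at any point of a global minimizer, and every nonzero jump is bounded below by a positive constant that depends only on $p$ and the regularization parameter.

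**Key words.** ℓₚ regularization, lower bound theory, image restoration, minimizing cones, immiscible fluids, convex polytopes

**AMS subject classifications.** 49Q20, 90C26, 52C25, 94A08

## 1. Introduction

This paper concerns the restoration problem

$$\min_{u\in X}\ f(u):=\|Au-b\|_{L^2(\Omega)}^2+\lambda \mathcal R(u),\qquad \mathcal R(u):=\int_{J_u}|[u]|^p\,d\mathcal H^2, \tag{1.1}$$

where $\Omega=R^3/Z^3$, $\lambda>0$, and $p\in(0,1)$. The datum satisfies $0\le b\le1$, and $A$ is convolution with a probability measure, for example the identity. The feasible set is

$$X=\{u\in SBV(\Omega):\ \nabla u=0\text{ a.e.},\ 0\le u\le1\},$$

and $[u]$ is the jump of $u$ across its jump set $J_u$. The functional $\mathcal R$ is lower semicontinuous on $X$, and minimizers exist [1, Theorems 4.7 and 4.8]. Problem (1.1) is an isotropic continuum counterpart of ℓ₂-ℓₚ minimization with first order differences; see [10] for such models.

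Chen, Xu, and Ye [4] showed that each entry of a local solution of the finite-dimensional ℓ₂-ℓₚ problem is either zero or at least an explicit constant in absolute value. Bounds for differences of neighboring pixels are due to Nikolova [16], Chen, Ng, and Zhang [3], and Zeng and Wu [21]. These results are the standard explanation of why ℓₚ regularization produces sharp edges. However, they depend on the resolution. On a three-dimensional grid of width $\varepsilon$, the second order argument gives a bound of order $(\lambda\varepsilon^2)^{1/(2-p)}$. In the continuum it shows only that weak edges have small area. Two large regions of almost equal gray level could still touch through a tiny window near a junction of other regions.

Which junctions can occur in a solution of (1.1)? Does the lower bound theory remain true without a mesh? We answer both questions.

Our first contribution is a classification of junctions, which holds for a large class of interface energies. Let $Y\subset R^K$ be a finite, **affinely independent** set. A map $w\in BV_{loc}(U;Y)$, with $U\subset R^3$ open, is a partition of $U$ whose energy is

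$$|Dw|(B)=\sum_{\{y,y'\}\subset Y}|y-y'|\;\mathcal H^2\big(\partial^*\{w=y\}\cap\partial^*\{w=y'\}\cap B\big). \tag{1.2}$$

A regular simplex $Y$ gives the area functional of soap bubble clusters. By a theorem of Schoenberg [18], $\mathcal R$ also has the form (1.2) on functions with a given finite set of values.

Take distinct $y_1,\dots,y_k\in Y$ with $1\le k\le4$, and points $z_1,\dots,z_k\in R^3$ with $|z_i-z_j|=|y_i-y_j|$. We call

$$w(x)=y_i\quad\text{where}\quad\langle z_i,x\rangle=\max_j\langle z_j,x\rangle \tag{1.3}$$

a *standard cone*. For $k=2,3,4$ its interfaces form a plane, three half-planes, and a cone over the edges of a tetrahedron, respectively. Theorem 3.1 states that

$$\text{a cone in }R^3\text{ minimizes (1.2)}\iff\text{it is a standard cone.} \tag{1.4}$$

Lawlor and Morgan [12] proved by paired calibrations that standard cones are minimizing. The new assertion is that there are no others. For equal tensions this is due to Taylor [19], whose argument lists the ten stationary cones and discards seven by separate comparisons. Morgan [15] treated tensions close to equal. Planar cones were studied by Futer et al. [8]. Cherkashin and Petrov [5] proved that junctions in the planar Gilbert–Steiner problem, whose cost is $|t|^p$, have degree three. We take from them the idea of using Schoenberg's embedding, and we use their angle argument for junctions along a line.

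To our knowledge, no classification in $R^3$ was available for ℓₚ tensions far from equal. With arbitrarily many tensions there is no finite list of stationary cones to inspect. Instead, we associate a convex polytope with the cone, and let $F(h)$ be an upper bound for the change of energy when the interfaces are translated according to a parameter $h$. We prove that $F$ is superharmonic for an operator built from $Y$. The sign comes from a theorem of Izmestiev and Schlenker [11] on the discrete Hilbert–Einstein functional. We then deduce that some translation lowers the energy unless the cone is standard. The restriction on the dimension matters: in higher dimensions (1.4) fails even for equal tensions, by Brakke's hypercube cones [2].

Our second contribution is the lower bound theory for (1.1). Theorem 4.1 gives $L=L(\lambda,p)>0$ such that, for all $A$ and $b$ as above, every global minimizer satisfies

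$$|[u](x)|\ge L\qquad\text{for all }x\in J_u. \tag{1.5}$$

Moreover, at most four values meet at any point, and four meet at only finitely many points. The link with (1.4) is that each phase of a standard cone is convex. Hence a phase cannot pinch at a junction, and the tiny windows described above do not exist.

Section 2 proves the inequality for polytopes. Section 3 classifies the minimizing cones. Section 4 establishes (1.5).

**Notations.** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\partial^*E$ for the reduced boundary of $E$, and $\operatorname{Per}(E;U)$ for its perimeter in $U$. The ball $B_r$ is centered at the origin unless a center is given. Standard facts on $BV$ functions are taken from [1, 14].

## 2. A comparison inequality for convex polytopes

Let $P\subset R^3$ be a three-dimensional convex polytope with triangular facets and vertices $z_1,\dots,z_n$. Put $\ell_{ij}=|z_i-z_j|$. A pair $ij$ that is not an edge of $P$ is called a *diagonal*. For $h\in R^n$, let

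$$V_i(h)=\{x\in R^3:\ \langle z_i,x\rangle+h_i\ge\langle z_k,x\rangle+h_k\ \text{ for all }k\}.$$

For a diagonal $ij$, define

$$\alpha_{ij}(h)=\mathcal H^2\big(V_i(h)\cap V_j(h)\big).$$

If $x\in V_i(h)\cap V_j(h)$, then

$$\max_k\langle z_k,x\rangle-\tfrac12\langle z_i+z_j,x\rangle\le2|h|.$$

The midpoint of a diagonal is interior to $P$. Therefore

$$|x|\le C|h|\qquad\text{for }x\in V_i(h)\cap V_j(h), \tag{2.1}$$

with $C$ uniform under small changes of the vertices.

No three vertices are collinear, so $V_i(h)\cap V_j(h)$ is cut out of a plane by $n-2$ proper half-planes. Together with (2.1), this shows that $\alpha_{ij}$ is continuous in $h$ and in the vertices, and that $\alpha_{ij}(h)\le C|h|^2$. If no four vertices are coplanar, then no two of the bounding lines are parallel. The side lengths of the polygon are then continuous in $h$. They are the derivatives of the area with respect to the positions of the lines, so in this case $\alpha_{ij}$ is $C^1$.

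We use two known results. A *triangulation* of $P$ will always have vertex set $\{z_1,\dots,z_n\}$. If its edge lengths are changed slightly, each tetrahedron remains realizable in Euclidean space. We denote by $\omega_e$ the resulting sum of the dihedral angles at an interior edge $e$.

**(D)** (Dehn [6].) *$P$ is infinitesimally rigid. Equivalently, since $P$ has $3n-6$ edges, the linear map*

$$(q_1,\dots,q_n)\in(R^3)^n\ \mapsto\ \big(\langle q_i-q_j,z_i-z_j\rangle\big)_{ij\text{ edge of }P}$$

*is onto.*

**(IS)** (Izmestiev and Schlenker [11].) *For every triangulation $T$ of $P$, the matrix $M_T=(\partial\omega_e/\partial\ell_{e'})$, indexed by the interior edges and evaluated at the given lengths, is positive definite. Boundary lengths are held fixed.*

The matrix $-M_T$ is the Hessian of the Hilbert–Einstein functional of $T$.

Fix a triangulation $T$ and an interior edge $e$ with unit direction $\hat e$. List the tetrahedra around $e$ counterclockwise as $\tau_1,\dots,\tau_m$, with cyclic indices. For $g\in R^n$, let $\gamma_k$ be the gradient of the affine interpolant of $g$ on $\tau_k$, and define the quadratic form

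$$s_e(g)=\frac12\sum_{k=1}^m\langle\hat e,\gamma_k\times\gamma_{k+1}\rangle .$$

Call $h$ *generic* if it agrees with an affine function on no affinely dependent set of vertices. This excludes finitely many hyperplanes. For generic $h$, the upper convex hull of the points $(z_i,h_i)$ projects to a triangulation $T(h)$, which is locally constant in $h$ and dual to the cells $V_i(h)$; see [7].

If a diagonal $e=ij$ is not an edge of $T(h)$, then $V_i(h)\cap V_j(h)$ is empty. Otherwise it is the convex polygon with vertices $-\gamma_1,\dots,-\gamma_m$, computed from $g=h$. These vertices are in counterclockwise order, because their normal cones in $\hat e^\perp$ are the angles of $\tau_1,\dots,\tau_m$ at $e$. Hence

$$\alpha_e(h)=s_e(h)\qquad\text{for each interior edge }e\text{ of }T(h). \tag{2.2}$$

**Lemma 2.1.** *Let $T$ be a triangulation and let $g\in R^n$ be arbitrary. If each squared edge length $\ell_{ij}^2$ of $T$ changes at the rate $(g_i-g_j)^2$, then $\omega_e$ changes at the rate $-s_e(g)$.*

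*Proof.* On $\tau_k$ the new lengths are those of the metric $I+t\gamma_k\gamma_k^T$. The dihedral angle at $e$ is measured in the quotient metric on $\hat e^\perp$. That metric is $I+t\bar\gamma_k\bar\gamma_k^T+O(t^2)$, where $\bar\gamma_k$ is the projection of $\gamma_k$ onto $\hat e^\perp$. To first order it is induced by the map $I+\frac t2\bar\gamma_k\bar\gamma_k^T$, which turns a unit vector $d\perp\hat e$ through the angle

$$\tfrac t2\langle\gamma_k,d\rangle\langle\gamma_k,\hat e\times d\rangle+O(t^2).$$

Let $d_k\perp\hat e$ be the unit vector pointing into the triangle $\tau_k\cap\tau_{k+1}$. Adding the changes of the dihedral angles gives

$$\frac{d\omega_e}{dt}=\frac12\sum_k\Big(\langle\gamma_k,d_k\rangle\langle\gamma_k,\hat e\times d_k\rangle-\langle\gamma_{k+1},d_k\rangle\langle\gamma_{k+1},\hat e\times d_k\rangle\Big).$$

The two interpolants agree on their common triangle, so $\langle\gamma_k,d_k\rangle=\langle\gamma_{k+1},d_k\rangle$. The $k$th summand is therefore $-\langle\hat e,\gamma_k\times\gamma_{k+1}\rangle$. ∎

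**Theorem 2.1** (the comparison inequality). *Let $y_1,\dots,y_n\in R^K$, not necessarily distinct, and put $\sigma_{ij}=|y_i-y_j|$. Suppose that $\sigma_{ij}=\ell_{ij}$ for every edge of $P$, and that $\sigma_{ij}\ne\ell_{ij}$ for some diagonal. Then there is $h\in R^n$ such that*

$$\sum_{ij\ \mathrm{diagonal}}(\sigma_{ij}-\ell_{ij})\,\alpha_{ij}(h)<0. \tag{2.3}$$

*Proof.* Let $g^\kappa\in R^n$ list the $\kappa$th coordinates of $y_1,\dots,y_n$, so that $\sigma_{ij}^2=\sum_\kappa(g_i^\kappa-g_j^\kappa)^2$. Consider the constant coefficient operator

$$\mathcal L=\sum_{\kappa=1}^K\langle g^\kappa,\nabla_h\rangle^2$$

on $R^n$. For $q\in(R^3)^n$, set

$$\delta_{ij}=\frac{\sigma_{ij}^2+2\langle q_i-q_j,z_i-z_j\rangle}{2\ell_{ij}},\qquad F(h)=\sum_{ij\ \mathrm{diagonal}}\delta_{ij}\,\alpha_{ij}(h).$$

Call $q$ *admissible* if $\delta_{ij}=0$ on all edges of $P$. Steps 1 and 2 use only admissibility, and not the hypotheses on $\sigma$.

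*Step 1. The value of $\mathcal LF$ at generic points.* Let $h$ be generic and $T=T(h)$. Let $\delta_T$ be the restriction of $\delta$ to the interior edges of $T$.

Change all edge lengths of $T$ at the rates $\delta_{ij}$. The boundary lengths are fixed, so $\omega$ changes at the rate $M_T\delta_T$. On the other hand, the squared lengths change at the rates

$$\sum_\kappa(g_i^\kappa-g_j^\kappa)^2+2\langle q_i-q_j,z_i-z_j\rangle .$$

The last term comes from the motion $z_i+tq_i$ in $R^3$, along which every $\omega_e$ equals $2\pi$. By Lemma 2.1 and linearity,

$$(M_T\delta_T)_e=-\sum_\kappa s_e(g^\kappa).$$

By (2.2), $F$ equals the quadratic form $\sum_e\delta_es_e$ near $h$. Consequently, (IS) gives

$$\mathcal LF(h)=2\sum_e\delta_e\sum_\kappa s_e(g^\kappa)=-2\langle\delta_T,M_T\delta_T\rangle\le0. \tag{2.4}$$

*Step 2. $\mathcal LF\le0$ in the sense of distributions on $R^n$.* Suppose first that no four vertices are coplanar. Then $F$ is $C^1$, and it is quadratic on each chamber of a finite hyperplane arrangement. Its distributional second derivatives equal its pointwise ones, and (2.4) proves the claim.

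In general, choose $z^\varepsilon\to z$ with no four points coplanar. The facets of $P$ are triangles, so for small $\varepsilon$ the perturbed polytope has the same face structure. Keep the points $y_i$ fixed. By (D), there are $q^\varepsilon\to q$ that are admissible for the perturbed polytopes. The corresponding functions satisfy

$$\mathcal LF^\varepsilon\le0,\qquad |F^\varepsilon(h)|\le C|h|^2,\qquad F^\varepsilon\to F\ \text{ pointwise}.$$

The claim follows by dominated convergence.

*Step 3. $F$ takes a negative value.* Choose $q_i=-z_i/2$. Then

$$\delta_{ij}=\frac{\sigma_{ij}^2-\ell_{ij}^2}{2\ell_{ij}}\ge\sigma_{ij}-\ell_{ij}.$$

This $q$ is admissible, and it suffices to find $h$ with $F(h)<0$. There are two cases.

Suppose that $\delta_{T(h)}\ne0$ for every generic $h$. There are finitely many triangulations, so (IS) and (2.4) give $c>0$ such that $\mathcal LF\le-2c$ on the open set of generic points. This set has full measure. By Step 2, $\mathcal LF$ is a nonpositive measure, and hence $\mathcal LF\le-2c$ on all of $R^n$.

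For any mollification $\tilde F$ of $F$, the function $\zeta\mapsto\tilde F(\sum_\kappa\zeta_\kappa g^\kappa)$ on $R^K$ therefore has Laplacian at most $-2c$. Its mean over the unit sphere is at most $\tilde F(0)-c/K$. Since $F$ is continuous and $F(0)=0$, the corresponding mean of $F$ is at most $-c/K$. Thus $F$ takes a negative value.

Otherwise, there is a triangulation on all of whose edges $\sigma_{ij}=\ell_{ij}$. The piecewise affine map $z_i\mapsto y_i$ is then an isometry on each tetrahedron. Since $P$ is convex, this map is 1-Lipschitz. Hence every $\delta_{ij}$ is nonpositive, and by hypothesis $\delta_{ij}<0$ for some diagonal $ij$. Let $h_i=h_j=1$, and let the other entries of $h$ vanish. Then $V_i(h)\cap V_j(h)$ contains a disk about the origin, so $F(h)<0$. ∎

*Remark 2.1.* Some diagonals may be longer in the configuration $y$ than in $P$, and one generally cannot create an interface for one diagonal without creating others. The mean value argument in Step 3 balances these gains and losses without identifying a good $h$.

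## 3. Classification of minimizing cones

Let $Y\subset R^K$ be finite and affinely independent. We call $w\in BV_{loc}(U;Y)$ *almost minimizing* if there are $\Lambda\ge0$ and $r_0>0$ such that

$$|Dw|(B_r(x))\le|Dv|(B_r(x))+\Lambda r^3 \tag{3.1}$$

whenever $r<r_0$, $B_r(x)\Subset U$, and $v$ is a $Y$-valued $BV_{loc}$ map with $v-w$ compactly supported in $B_r(x)$. We call $w$ *minimizing* if this holds with $\Lambda=0$ and $r_0=\infty$. A *cone* is a map on $R^3$ that is homogeneous of degree zero.

The first lemma is the usual blow-up argument; compare [14, Chapter 28].

**Lemma 3.1.** *Let $w$ be almost minimizing, $x_0\in U$, and $r_k\downarrow0$. A subsequence of $w_k=w(x_0+r_k\,\cdot)$ converges in $L^1_{loc}(R^3)$ to a minimizing cone, called a tangent cone at $x_0$.*

*Proof.* Let $x_0=0$, let $\nu$ be the normal to the interfaces, and put $\beta=\langle\nu,x/|x|\rangle$. Define

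$$\mu(r)=|Dw|(B_r),\qquad\mu_1(r)=\int_{B_r}\sqrt{1-\beta^2}\,d|Dw|.$$

By the coarea formula, for a.e. $r$ the homogeneous extension of $w|_{\partial B_r}$ has energy $\frac r2\mu_1'(r)$ in $B_r$. Hence $\mu(r)\le\frac r2\mu_1'(r)+\Lambda r^3$ for a.e. small $r$, and

$$d(\mu/r^2)+2\Lambda\,dr\ge r^{-2}\,d(\mu-\mu_1).$$

It follows that $\mu(r)/r^2$ is bounded near zero, and that $\beta^2|x|^{-2}$ is $|Dw|$-integrable near the origin. The first fact gives a subsequential limit $w_\infty$. The second, with the Cauchy–Schwarz inequality, shows that the radial derivatives of $w_k$ tend to zero. Thus $w_\infty$ is a cone.

Let $v$ agree with $w_\infty$ outside a compact set. For a.e. large $\rho$, along a subsequence, $\int_{\partial B_\rho}|w_k-w_\infty|\to0$. Replacing $w_k$ by $v$ inside $B_\rho$ gives $|Dw_k|(B_\rho)\le|Dv|(B_\rho)+o(1)$. Lower semicontinuity shows that $w_\infty$ is minimizing. ∎

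**Lemma 3.2** (the dual polytope). *Let $w$ be a minimizing cone. There are a convex polytope $P\subset R^3$, possibly of lower dimension, with vertices $z_1,\dots,z_n$, and points $y_1,\dots,y_n\in Y$, not necessarily distinct, such that (1.3) holds a.e. and $|z_i-z_j|=|y_i-y_j|$ on every edge of $P$.*

*Proof.* (1) We first recall the elimination property of White and Leonardi [20, 13]. There is $\varepsilon_0>0$ such that, if a minimizing map $v$ takes only two values $y',y''$ in $B_1$ outside a set $G$ of measure at most $\varepsilon_0$, then it takes only these values in $B_{1/2}$.

To prove this, take $G=\{v\notin\{y',y''\}\}$. Let $\sigma=|y'-y''|$ and

$$\psi(y)=\tfrac12\big(|y-y'|-|y-y''|+\sigma\big)\in[0,\sigma].$$

No three points of $Y$ are collinear. Hence $|\psi(y)-\psi(\tilde y)|<|y-\tilde y|$ for each pair of distinct points of $Y$ other than $\{y',y''\}$. Inside $B_\rho$, replace $v$ by $y'$ where $\psi(v)<t$ and by $y''$ elsewhere. Averaging over $t\in(0,\sigma)$ changes each tension $|y-\tilde y|$ to $|\psi(y)-\psi(\tilde y)|$. With $m(\rho)=|G\cap B_\rho|$, minimality gives $\operatorname{Per}(G;B_\rho)\le Cm'(\rho)$ for a.e. $\rho$. By the isoperimetric inequality, $m^{2/3}\le Cm'$. This forces $m(1/2)=0$ if $m(1)$ is small.

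(2) Let $S$ be the set of points of the unit sphere in every neighborhood of which $w$ essentially takes at least three values. We show that $S$ is finite.

Otherwise there are $x_k\in S$ with $x_k\to x_0$ and $r_k=|x_k-x_0|>0$. We may assume that $(x_k-x_0)/r_k\to\zeta$, a unit vector orthogonal to $x_0$, and that $w(x_0+r_k\,\cdot)$ converges to a tangent cone. Since $w$ is homogeneous, this tangent cone is invariant in the direction $x_0$. It has locally finite energy, so it consists of finitely many wedges. Thus it takes at most two values near $\zeta$. By (1), $x_k\notin S$ for large $k$, a contradiction.

Away from the origin and the rays through $S$, the interface locally bounds a perimeter-minimizing set in $R^3$. It is therefore a smooth minimal surface [14]. It is also conical, so its trace on the sphere consists of great circles and of great circular arcs with endpoints in $S$. Their lengths are bounded below and their total length is finite. Hence there are finitely many of them.

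(3) At a point of $S$, let $d_k$ be the outgoing unit tangents of the arcs and $\sigma_k$ their tensions. The first variation of the energy gives $\sum_k\sigma_kd_k=0$. Rotating through a right angle gives $\sum_k\sigma_k\nu_k=0$, where $\nu_k$ are the consistently oriented normals of the interfaces.

Small loops about the points of $S$ generate the fundamental group of the punctured sphere. There is therefore a map $\xi$ into $R^3$, constant on each component of the complement of the interface, that increases by $\sigma\nu$ when an interface of tension $\sigma$ is crossed in the normal direction $\nu$.

The function $H(x)=\langle\xi(x),x\rangle$ extends continuously to $R^3$, since $\nu\perp x$ on the interfaces. Along a generic line, its slope increases at every crossing. Thus $H$ is convex, and it is the support function of the convex hull $P$ of the values of $\xi$. The interface is exactly the set where $H$ is not differentiable. So $w$ is constant in the interior of the normal cone of each vertex of $P$. For an edge $ij$, the jump of $\xi$ between the two normal cones is $z_i-z_j$, and its length is $|y_i-y_j|$. ∎

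For a minimizing cone represented in this way, we keep the notation $\ell_{ij}$, $\sigma_{ij}$, and the term diagonal. Fix $h\in R^n$ and $\eta\in C_c^\infty(R^3;[0,1])$. Put

$$U_i(x)=\langle z_i,x\rangle+\eta(x)h_i,\qquad W_i=\{U_i=\max_kU_k\},\qquad\Gamma_{ij}=\partial^*W_i\cap\partial^*W_j .$$

**Lemma 3.3.** *If $\|\nabla\eta\|_\infty$ is sufficiently small, then $\mathcal H^2(\Gamma_{ij}\cap B_r)\le Cr^2$ for all $r$, and*

$$0\le\sum_{ij\ \mathrm{diagonal}}(\sigma_{ij}-\ell_{ij})\,\mathcal H^2(\Gamma_{ij})+C\sum_{i<j}\int_{\Gamma_{ij}}|\nabla\eta|^2\,d\mathcal H^2. \tag{3.2}$$

*The smallness condition and $C$ depend only on $P$ and $h$.*

*Proof.* The set $\{U_i=U_j\}$ is a smooth graph of slope at most one over $(z_i-z_j)^\perp$. This gives the area bound. Its unit normal $\nu_{ij}$ has the direction of $z_i-z_j+(h_i-h_j)\nabla\eta$, so

$$\langle z_i-z_j,\nu_{ij}\rangle\ge\ell_{ij}-C|\nabla\eta|^2. \tag{3.3}$$

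Define $v=y_i$ and $\tilde\xi=z_i$ on $W_i$, and let $B$ be an open ball containing the support of $\eta$. The field $\tilde\xi-\xi$ has compact support in $B$. Hence the measures $\operatorname{div}\tilde\xi$ and $\operatorname{div}\xi$ give $B$ the same mass, that is,

$$\sum_{i<j}\int_{\Gamma_{ij}\cap B}\langle z_i-z_j,\nu_{ij}\rangle\,d\mathcal H^2=|Dw|(B).$$

By minimality, the right-hand side is at most $|Dv|(B)=\sum_{i<j}\sigma_{ij}\mathcal H^2(\Gamma_{ij}\cap B)$. Now use (3.3) and the equality $\sigma_{ij}=\ell_{ij}$ on edges. For a diagonal, $\Gamma_{ij}\setminus B$ has zero area, and (3.2) follows. ∎

**Theorem 3.1** (the minimizing cones). *Let $Y$ be finite and affinely independent. A cone $w\in BV_{loc}(R^3;Y)$ is minimizing if and only if it is a standard cone. Consequently, every tangent cone of an almost minimizing map is standard.*

*Proof.* Sufficiency is the paired calibration argument of [12]. Given (1.3), project $R^K$ orthogonally onto the affine span of $y_1,\dots,y_k$, and then map this span isometrically into $R^3$. We obtain a 1-Lipschitz map $\pi$ with $\pi(y_i)=z_i$. If $v-w$ has compact support in a ball $B$, then

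$$|Dv|(B)\ge\operatorname{div}(\pi\circ v)(B)=\operatorname{div}(\pi\circ w)(B)=|Dw|(B).$$

For necessity, take $P$ from Lemma 3.2. If $\dim P\le1$, then $w$ is standard.

*Case 1: $\dim P=2$.* Number the vertices cyclically and suppose that $n\ge4$. Following [5], we show that

$$\sigma_{i-1,i+1}<\ell_{i-1,i+1}\qquad\text{for some }i. \tag{3.4}$$

If not, each exterior angle of the closed polygon $y_1\cdots y_n$ is at most the corresponding exterior angle of $P$. Their sum is then at most $2\pi$. By Fenchel's inequality [5, Lemma 4], this sum is at least $2\pi$, with equality only for a planar polygon. Affine independence now allows at most three distinct points among the $y_i$. Any three consecutive ones are distinct, since $\sigma_{i-1,i+1}\ge\ell_{i-1,i+1}>0$. So the polygon runs around a triangle at least twice, and its exterior angles sum to at least $4\pi$. This contradiction proves (3.4).

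Take $h_i=-1$ for this $i$, and let the other entries of $h$ vanish. We check that every diagonal interface except $\Gamma_{i-1,i+1}$ lies on the line through the origin normal to $P$.

- Any other diagonal not containing $i$ is also a diagonal of the polygon with $z_i$ deleted. Its two endpoints maximize $\langle\cdot,x\rangle$ on that polygon only if $x$ is normal to $P$.
- On $\Gamma_{ik}$, with $ik$ a diagonal, we have $\langle z_i,x\rangle\ge\langle z_k,x\rangle\ge\langle z_{i\pm1},x\rangle$. The segments $z_iz_k$ and $z_{i-1}z_{i+1}$ cross, so these are equalities. Again $x$ is normal to $P$.

Choose $\eta=1$ on $B_\rho$, with support in $B_{2\rho}$ and $|\nabla\eta|\le2/\rho$. In $B_\rho$, the set $\Gamma_{i-1,i+1}$ coincides with a fixed infinite strip of positive width. For large $\rho$, the first sum in (3.2) is thus at most $-c\rho$ with $c>0$, while the second is bounded. This is impossible. Hence $n=3$, and $w$ is standard.

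*Case 2: $\dim P=3$.* Near the outer normal of a facet, $w$ coincides with the cone associated with that facet. By translation along the normal and scaling, the latter cone is minimizing. Case 1 shows that all facets are triangles.

Suppose that $\sigma_{ij}\ne\ell_{ij}$ for some diagonal, and take $h$ from Theorem 2.1. Choose a logarithmic cutoff $\eta$, equal to one on $B_\rho$, supported in $B_{\rho^2}$, and satisfying

$$|\nabla\eta(x)|\le\frac{2}{|x|\log\rho}.$$

Applying (2.1) with $\eta(x)h$ in place of $h$ shows that all diagonal interfaces lie in a fixed ball. For large $\rho$ we therefore have $\mathcal H^2(\Gamma_{ij})=\alpha_{ij}(h)$ for each diagonal. By the quadratic area bound on dyadic annuli, the second sum in (3.2) is $O(1/\log\rho)$. Letting $\rho\to\infty$ contradicts (2.3).

Thus $\sigma_{ij}=\ell_{ij}$ for all pairs. The points $y_1,\dots,y_n$ are then distinct and span a three-dimensional affine space. Since they are affinely independent, $n=4$, and $w$ is standard.

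The last assertion follows from Lemma 3.1. ∎

**Corollary 3.1.** *Let $0<p<1$, and let $v_1,\dots,v_N\in R^m$ be distinct. Theorem 3.1 applies to partitions with the tensions $\sigma_{ij}=|v_i-v_j|^p$.*

*Proof.* We recall Schoenberg's embedding [18]. There is $c_p>0$ with

$$|v|^{2p}=c_p\int_0^\infty\big(1-e^{-s|v|^2}\big)s^{-1-p}\,ds.$$

The Gaussian kernel is strictly positive definite. Hence $\sum_{i,j}c_ic_j\sigma_{ij}^2<0$ whenever $c\ne0$ and $\sum_ic_i=0$. Equivalently, the matrix $\frac12(\sigma_{1i}^2+\sigma_{1j}^2-\sigma_{ij}^2)_{i,j\ge2}$ is positive definite. It is the Gram matrix of linearly independent vectors $y_2,\dots,y_N$. With $y_1=0$, we have $|y_i-y_j|=\sigma_{ij}$. ∎

*Remark 3.1.* The same proof covers the tensions $\varphi(|v_i-v_j|)$ for any nonlinear complete Bernstein function $\varphi$ with $\varphi(0+)=0$. Indeed, $\varphi(\sqrt t)^2$ is again such a function [17, Chapter 7], so it has the form $at+\int(1-e^{-st})\,d\mu(s)$ with $a\ge0$ and a nonzero positive measure $\mu$. This includes all the nonconvex potentials in [4, Table 4.6].

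## 4. Lower bounds for nonzero jumps in solutions

We return to (1.1). The first lemma carries the second order argument of [4, 16] to the continuum. In one dimension, bounds on the number of segments for concave jump penalties were obtained by Giga et al. [9].

**Lemma 4.1** (the second order bound). *Put $\gamma=\lambda p(1-p)$. There is $N=N(\lambda,p)$ such that every global minimizer $u$ of (1.1) takes at most $N$ values, up to a null set. Moreover,*

$$\int_{J_u\cap\{|[u]|<1\}}|[u]|^{p-2}\,d\mathcal H^2\le\frac2\gamma. \tag{4.1}$$

*Proof.* For $a\ne0$ and $|s|\le|a|$, the binomial series gives

$$\tfrac12\big(|a+s|^p+|a-s|^p\big)\le|a|^p-\tfrac12p(1-p)|a|^{p-2}s^2 .$$

Let $\psi$ be 1-Lipschitz on $[0,1]$ with $\psi(0)=\psi(1)=0$. Then $u\pm\psi(u)\in X$. Averaging the two objective values and using $\|A\|\le1$, we find

$$\gamma\int_{J_u}|[u]|^{p-2}\,|[\psi(u)]|^2\,d\mathcal H^2\le2\int_\Omega|\psi(u)|^2. \tag{4.2}$$

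This also holds for complex $\psi$, by adding the inequalities for the real and imaginary parts.

Let $I=(a,a+\Delta)\subset(0,1)$. Set $\psi(s)=\frac\Delta{2\pi}(e^{2\pi\mathrm i(s-a)/\Delta}-1)$ on $I$, and $\psi=0$ elsewhere. We claim that, for $0\le s<t\le1$,

$$|\psi(s)|+|\psi(t)|\le\tfrac\pi2\,(t-s)^{p-2}\,|\psi(s)-\psi(t)|. \tag{4.3}$$

This is clear if $s$ or $t$ is outside $I$. If both are in $I$, then

$$\tfrac\pi2|\psi(s)-\psi(t)|\ge\min\{t-s,\ \Delta-(t-s)\},$$

and the left side of (4.3) is at most $\Delta-(t-s)\le1$. The claim follows because $(t-s)^{p-2}\ge1$ and $(t-s)^{p-1}\ge1$.

By (4.2) and (4.3), the function $g=|\psi(u)|^2$ satisfies $|Dg|(\Omega)\le\frac\pi\gamma\int g$. It is positive exactly on $E=\{u\in I\}$. If $0<|E|\le\frac12$, the Hölder and Sobolev inequalities give

$$\int g\le C|E|^{1/3}|Dg|(\Omega)\le\frac{C\pi}\gamma|E|^{1/3}\int g .$$

Hence either $|E|=0$ or $|E|\ge m_0:=\min\{\frac12,(\gamma/(C\pi))^3\}$. Each point of $(0,1)$ in the essential range of $u$ is therefore attained on a set of measure at least $m_0$. Thus $u$ takes at most $2+1/m_0$ values.

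Finally, apply (4.2) to a narrow tent function about each value in $(0,1)$, divide by its squared height, and sum. Each jump of size less than one has a trace in $(0,1)$, so (4.1) follows. ∎

For $u,v\in X$ we have $|Au+Av-2b|\le2$, so their data terms differ by at most $2\|u-v\|_{L^1}$. Truncating $v$ to $[0,1]$ increases neither $\mathcal R(v)$ nor its distance to $u$. Hence every global minimizer satisfies

$$\mathcal R(u)\le\mathcal R(v)+\frac2\lambda\|u-v\|_{L^1}\quad\text{for all }v\in BV(\Omega)\text{ with finitely many values.} \tag{4.4}$$

We say that a value $a$ is *present at $x$* if $|\{u=a\}\cap B_r(x)|>0$ for all $r>0$. The next estimate does not depend on the gaps between the values.

**Lemma 4.2** (the density bound). *There are $c_0,r_0>0$, depending only on $\lambda,p,N$, with the following property. If $u\in X$ takes at most $N$ values and satisfies (4.4), and if $a$ is present at $x$, then*

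$$|\{u=a\}\cap B_r(x)|\ge c_0r^3\qquad\text{for }r\le r_0 .$$

*Proof.* Order the other values $a_1,a_2,\dots$ so that $t_k=|a_k-a|$ is nondecreasing. Put $G=\{u=a\}\cap B_r(x)$ and $m(r)=|G|$. Let $S_k$ be the area in $B_r(x)$ of the interface between $a$ and $a_k$.

For a.e. $r$, average (4.4) over $v=u\pm t_k1_G$. The mean change in cost per unit area is

- $-(1-2^{p-1})t_k^p$ on the $k$th interface;
- nonpositive on the interfaces with $j>k$, by concavity;
- at most $t_k^p$ on the interfaces with $j<k$ and on the part of $\partial B_r(x)$ where $u=a$, by subadditivity.

Since $t_k\le t_k^p$, division by $t_k^p$ gives

$$(1-2^{p-1})S_k\le m'(r)+\sum_{j<k}S_j+\frac2\lambda m(r).$$

Induction on $k$ yields $\sum_kS_k\le C(m'+m)$. By the isoperimetric inequality, $m^{2/3}\le C(m'+m)$. For $r\le r_0$ the last term can be absorbed on the left. Since $m(r)>0$ for all $r>0$, integration proves the bound. ∎

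**Theorem 4.1** (the lower bound). *For each $\lambda>0$ and $p\in(0,1)$ there is $L=L(\lambda,p)>0$ such that the following statements hold for all $A$ and $b$ as in (1.1) and every global minimizer $u$.*

(1) *At most four values are present at any point. Every tangent cone there is a standard cone on exactly these values, with tensions $|a-a'|^p$.*

(2) *The points with exactly two values form a $C^{1,\beta}$ surface for every $\beta<1/2$. Those with three values form a set of Hausdorff dimension at most one. Those with four values form a finite set.*

(3) *If distinct values $a,a'$ are present at the same point, then $|a-a'|\ge L$. In particular, (1.5) holds.*

*Proof.* (1) We use only that $u\in X$ takes at most $N$ values and satisfies (4.4). After the embedding of Corollary 3.1, $u$ is almost minimizing. Its tangent cones are standard by Theorem 3.1. By Lemma 4.2, they contain every value present at the point. No other value occurs in a small neighborhood of the point, and (1) follows.

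Lemma 4.2 also gives the following fact.

(∗) Suppose that $u(x+r_k\,\cdot)$ converges to a cone, that $\zeta_k\to\zeta$, and that $a$ is present at each point $x+r_k\zeta_k$. Then $a$ is present in the cone at $\zeta$.

(2) Near a point with two values, (4.4) says that each phase minimizes perimeter up to a constant times the volume of the variation. In dimension three its boundary is $C^{1,\beta}$ [14, Theorems 26.5 and 28.1].

Let $x$ have three values. In each tangent cone at $x$, three values are present only on a line. By (∗), for every $\varepsilon>0$ and all sufficiently small $r$, the triple points in $B_r(x)$ lie within $\varepsilon r$ of a line. Split the triple points into countably many sets on which this holds uniformly for small $r$. On each of these sets we can repeatedly replace a ball of radius $r$ by $C/\varepsilon$ balls of radius $4\varepsilon r$ centered in the set. The dimension is thus at most $\log(C/\varepsilon)/\log(1/(4\varepsilon))$, which tends to one as $\varepsilon\to0$.

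Suppose that points $x_k\ne x$ with four values converge to $x$. Take a tangent cone at the scales $r_k=|x_k-x|$. By (∗), it has four values at a point of the unit sphere. No standard cone has this property. Since $\Omega$ is compact, there are finitely many points with four values.

(3) Suppose the statement is false. Then there are minimizers $u_k$, for data $A_k,b_k$, and points $x_k$ at which distinct values $a_k,a_k'$ are present, with $a_k-a_k'\to0$.

Comparison with zero gives $\mathcal R(u_k)\le1/\lambda$. Together with (4.1), this bounds $\mathcal H^2(J_{u_k})$. Each $u_k$ has at most $N$ values. After passing to a subsequence, we may therefore assume that all the values converge, that the sets on which they are taken converge in $L^1$, and that $x_k\to x$. The limit $u$ takes at most $N$ values, and it satisfies (4.4) by lower semicontinuity. Thus part (1) and (∗) apply to $u$.

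Let $a=\lim a_k$, and let $E$ and $E'$ be the limits of $E_k=\{u_k=a_k\}$ and $E_k'=\{u_k=a_k'\}$. Up to null sets, they are disjoint subsets of $\{u=a\}$. Passing to the limit in Lemma 4.2 gives

$$|E\cap B_r(x)|\ge c_0r^3,\qquad|E'\cap B_r(x)|\ge c_0r^3\qquad(r\le r_0). \tag{4.5}$$

Take a tangent cone of $u$ at $x$. It is standard, so its phase of value $a$ is a single open **convex** cone $\mathcal C$. Choose bounded open convex sets $Q\Subset Q'\Subset\mathcal C$ with

$$|(\mathcal C\cap B_1)\setminus Q|<c_0/2.$$

By $L^1$ convergence and (∗), we can fix a small radius $r$ in the blow-up sequence such that $u=a$ on $x+rQ'$ and, with $O=x+rQ$,

$$|(\{u=a\}\cap B_r(x))\setminus O|<c_0r^3 .$$

By (4.5), both $E$ and $E'$ meet $O$ in sets of positive measure. Since $O$ is connected,

$$\operatorname{Per}(E;O)>0. \tag{4.6}$$

Now consider a phase of $u_k$ whose value does not tend to $a$. Its volume in $x+rQ'$ tends to zero, so by Lemma 4.2 it is absent from $O$ for large $k$. All jumps of $u_k$ in $O$ therefore have size at most some $\varepsilon_k\to0$. By (4.1),

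$$\operatorname{Per}(E_k;O)\le\mathcal H^2(J_{u_k}\cap O)\le\frac2\gamma\,\varepsilon_k^{2-p}\to0 .$$

Lower semicontinuity gives $\operatorname{Per}(E;O)=0$, which contradicts (4.6).

Both traces of $u$ at a jump point are present there, so (1.5) follows. ∎

## 5. Final remarks

In finite dimensions the second order condition alone separates zero entries from nonzero ones. In the continuum it controls only the area of weak edges, and a pointwise bound needs information about junctions. Theorem 3.1 supplies this information in three dimensions, for every system of tensions given by a nondegenerate Euclidean simplex.

The constant $L$ is obtained by compactness and is not explicit. Theorem 4.1 is proved for scalar global minimizers with periodic boundary conditions. For vector values we have classified the tangent cones of almost minimizers with finitely many values, but we have not proved a lower bound. Finally, Theorem 4.1 determines the tangent cone at each point up to an orthogonal transformation. We have not proved that its orientation is unique or that the triple points form smooth curves, as Taylor did for equal tensions.
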